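# A short convergence proof for exact-solve BB-ManPG on the Stiefel manifold by a decreasing merit function

Claude

*Autonomous unpublished manuscript*

**Abstract:** BB-ManPG is a proximal gradient method on the Stiefel manifold with a Barzilai–Borwein proximal parameter $t_k$ and a max-type nonmonotone line search. Tang and Chen proved its global convergence and $O(\epsilon^{-2})$ complexity for objectives $f+h$ with $\nabla f$ $L$-Lipschitz and $h$ finite convex, assuming exact subproblem solves and $t_k\in[1/L,t_{\max}]$. We give a shorter, self-contained proof of both results under the same hypotheses. A weighted sum of the maxima of the last $1,2,\dots,M$ objective values, where $M$ is the window length, drops at every iteration by at least the decrease term of the line search. Convergence then follows by telescoping, as for a monotone method. The proof also shows that the squared residuals are summable. For the polar retraction it needs no a priori bound on the search directions, and its complexity bound does not depend on $t_{\max}$.

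**Keywords:** Stiefel manifold; proximal gradient method; nonmonotone line search; merit function; iteration complexity

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Compressed modes [1] and sparse principal component analysis [2] are two of many models that combine a sparsity penalty with orthogonality constraints. They lead to the problem

$$\min_{X\in\mathrm{St}(n,r)}F(X):=f(X)+h(X),\qquad \mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$

in which $f$ has an $L$-Lipschitz gradient and $h$ is finite and convex.

The manifold proximal gradient method (ManPG) of Chen, Ma, So, and Zhang [3] computes a proximal direction in the tangent space and backtracks along a retraction. Wang and Yang [4] combined a variable-metric version with the nonmonotone line search of Grippo, Lampariello, and Lucidi (GLL) [5], which compares a trial value with the largest of the last $M$ values. Tang and Chen [6] introduced BB-ManPG, which uses this line search together with a Barzilai–Borwein [7] choice of the proximal parameter $t_k$. For exact solves and $t_k\in[1/L,t_{\max}]$, they proved that the directions vanish, the objective values converge, and all accumulation points are stationary [6, Theorem 1]. They also gave an explicit $O(\epsilon^{-2})$ iteration bound [6, Theorem 2].

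The difficulty in such a result is that the window maximum can stay constant while the method takes long steps. The averaged rule of Zhang and Hager [8] has no such difficulty, since its reference value drops at every step. For the GLL rule, the classical remedy [5, 9, 10] follows the indices at which the maxima are attained and runs an induction backward from them, with a continuity argument at each stage. This is the route taken in [6]. A second remedy, used by Dai [11] and by Azmi and Bernreuther [12], shows that the residual grows by at most a constant factor per iteration. For ManPG this would require comparing subproblems on different tangent spaces. Complexity bounds for the GLL rule in the smooth case are given in [13].

The work closest to ours concerns Euclidean methods under the Kurdyka–Łojasiewicz property. Qian, Tao, Pan, and Qi [14] and Liu, Mordukhovich, and Shen [15, Lemma 3.9] use the condition that a step can raise the objective by at most a multiple of its decrease term. Jia and Wang [16, Proposition 5.1] combine such a bound with the GLL test to compare consecutive gaps below the window maximum. They thereby bound each step by the decrease of that maximum over a full window. Inequality (13) below is the counterpart of their gap comparison. All three papers also use the backward induction to show that the steps vanish.

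We use the gap comparison only once, to show that

$$\Phi_k=\sum_{j=1}^{M}\beta^{\,j-1}\max\{F(X_k),\dots,F(X_{k-j+1})\}$$

has sufficient decrease in a single iteration, for an explicit $\beta>1$. Nothing has to be propagated across the window. Weighted sums of shifted values are a familiar way to build Lyapunov functions for discrete-time systems [17]. A merit function for a max-type rule also appears in the direct-search analysis of Ding, Tran, and Vicente [18], where the decrease is measured by the smallest stepsize in the window. We have not seen the nested maxima in $\Phi_k$ used before.

Under the hypotheses of [6], we obtain the following.

1. A one-step estimate for the polar retraction that uses bounds on $\nabla f$ and $\partial h$ only on the manifold. It replaces the model-decrease lemma, the a priori bound on the directions, and the enlarged ball of [6].
2. Global convergence by telescoping $\Phi_k$, with no maximizing indices, backward induction, or uniform continuity argument. Square summability of the residuals comes with it.
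3. A direct complexity proof with no decomposition into blocks. Its bound is smaller than that of [6] by a factor of at least $Lt_{\max}$, which is $10^4$ for the parameters used there.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 contains the proofs, and Section 5 concludes. No lemma from the works above is assumed.

## 2. Preliminaries

Write $\mathcal M=\mathrm{St}(n,r)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Frobenius inner product and norm. The tangent space $T_X\mathcal M$ consists of the $\xi$ for which $X^\top\xi$ is skew-symmetric. The orthogonal projection onto it,

$$P_X(Z)=Z-\tfrac12X(X^\top Z+Z^\top X),$$

is continuous in $(X,Z)$. A point $X\in\mathcal M$ is *stationary* for (1) if $P_X(\nabla f(X)+w)=0$ for some $w\in\partial h(X)$.

As in [6], we work with the polar retraction $\mathrm{Retr}_X(\xi)=(X+\xi)S^{-1}$, where $S=(I_r+\xi^\top\xi)^{1/2}$. Other retractions are covered in Remark 2. For all $X\in\mathcal M$ and $\xi\in T_X\mathcal M$, the point $Y=\mathrm{Retr}_X(\xi)\in\mathcal M$ satisfies

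$$\|Y-X\|\le\|\xi\|,\qquad \|Y-X-\xi\|\le M_2\|\xi\|^2,\tag{2}$$

where $M_2\le\frac12$ denotes the smallest valid constant. Bounds of this kind are well known [19, 20], and they are quick to check. If $s_i\ge1$ are the eigenvalues of $S$, then $2\sum_i(s_i-1)\le\sum_i(s_i^2-1)=\|\xi\|^2$. Since $X+\xi=YS$, and $\langle X,Y\rangle=\operatorname{tr}S^{-1}$ by skew-symmetry of $X^\top\xi$, the bounds follow from

$$\|Y-X\|^2=2\sum_i(1-s_i^{-1})\le2\sum_i(s_i-1),\qquad \|Y-X-\xi\|=\|S-I_r\|\le\sum_i(s_i-1).$$

We use two textbook facts. First, an $L$-Lipschitz gradient gives $f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac L2\|Y-X\|^2$. Second, the subdifferential of a finite convex function is nonempty everywhere, is bounded on bounded sets, and has a closed graph [21, Theorems 23.4, 24.4, 24.7].

For $X\in\mathcal M$ and $t>0$, the ManPG direction is the unique minimizer

$$V=\operatorname*{arg\,min}_{U\in T_X\mathcal M}\ \langle\nabla f(X),U\rangle+\frac1{2t}\|U\|^2+h(X+U).\tag{3}$$

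By the subdifferential sum rule [21, Theorem 23.8], there is $w\in\partial h(X+V)$ such that

$$P_X(\nabla f(X)+w)=-V/t,\qquad\text{and hence}\qquad\langle\nabla f(X)+w,V\rangle=-\|V\|^2/t.\tag{4}$$

## 3. The BB-ManPG algorithm

### 3.1. The proximal parameter

The rule of [6] starts from $t_0=1/L$. With $s_k=X_{k+1}-X_k$ and $y_k=\nabla f(X_{k+1})-\nabla f(X_k)$, it proposes $\|s_k\|^2/|\langle s_k,y_k\rangle|$ for even $k$ and $|\langle s_k,y_k\rangle|/\|y_k\|^2$ for odd $k$. If $\langle s_k,y_k\rangle=0$, it proposes $t_k$. The proposal is clipped to $[1/L,t_{\max}]$ to give $t_{k+1}$. As in [6], only this interval matters for the analysis, so we allow any choice of $t_k$ in it.

### 3.2. The line search and the algorithm

Put $F_k=F(X_k)$, with $F_k=F_0$ for $k<0$, and let $\bar F_k=\max\{F_k,\dots,F_{k-M+1}\}$. The convention for negative indices does not change the window maxima.

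**Algorithm 1 (BB-ManPG [6]).** Take $X_0\in\mathcal M$, $\gamma,\delta\in(0,1)$, an integer $M\ge1$, and $\epsilon>0$. For $k=0,1,\dots$:

1. Choose $t_k$ and compute $V_k$ from (3) with $(X,t)=(X_k,t_k)$.
2. If $\|V_k\|/t_k\le\epsilon$, return $X_k$, which is then called *$\epsilon$-stationary*.
3. Let $\alpha_k$ be the first $\alpha$ among $1,\gamma,\gamma^2,\dots$ for which
$$F(\mathrm{Retr}_{X_k}(\alpha V_k))\le\bar F_k-\frac{\delta\alpha}{2t_k}\|V_k\|^2.\tag{5}$$
4. Set $X_{k+1}=\mathrm{Retr}_{X_k}(\alpha_kV_k)$.

Every accepted step therefore satisfies

$$F_{k+1}\le\bar F_k-d_k,\qquad d_k:=\frac{\delta\alpha_k}{2t_k}\|V_k\|^2.\tag{6}$$

## 4. Convergence analysis

The following assumption is in force throughout this section.

**Assumption 1.** *The function $f$ is differentiable on $\mathbb R^{n\times r}$ with an $L$-Lipschitz gradient, $L>0$. The function $h$ is finite and convex on $\mathbb R^{n\times r}$. Subproblem (3) is solved exactly.*

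Let $G$ and $H_0$ be the suprema of $\|\nabla f(X)\|$ and of $\|z\|$ over $X\in\mathcal M$ and $z\in\partial h(X)$. Both are finite because $\mathcal M$ is compact. Set

$$F^*=\min_{\mathcal M}F,\qquad\kappa=\frac L2+(G+H_0)M_2.$$

### 4.1. Global convergence

The first lemma holds for every trial stepsize. It shows both that short steps decrease $F$ and that long steps cannot increase it by much.

**Lemma 1.** *Let $X\in\mathcal M$ and $t>0$, and let $V$ be given by (3). For every $\alpha\in[0,1]$,*

$$F(\mathrm{Retr}_X(\alpha V))\le F(X)-\frac\alpha t\|V\|^2+\kappa\alpha^2\|V\|^2.\tag{7}$$

*Proof.* Put $Y=\mathrm{Retr}_X(\alpha V)$ and $E=Y-X-\alpha V$. Take $w$ from (4) and any $z\in\partial h(Y)$. Convexity gives $h(X+\alpha V)-h(X)\le\alpha\big(h(X+V)-h(X)\big)\le\alpha\langle w,V\rangle$. Hence

$$\begin{aligned}h(Y)&\le h(X+\alpha V)+\langle z,E\rangle\le h(X)+\alpha\langle w,V\rangle+\langle z,E\rangle,\\ f(Y)&\le f(X)+\langle\nabla f(X),\alpha V+E\rangle+\tfrac L2\|Y-X\|^2.\end{aligned}$$

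Add the two lines and apply (4) and (2). Since $X$ and $Y$ lie on $\mathcal M$, we have $\|\nabla f(X)+z\|\le G+H_0$, and (7) follows. ∎

**Lemma 2.** *If $t_k\ge1/L$, the backtracking at iteration $k$ terminates, and*

$$d_k\ge\frac{\gamma\delta}{4\kappa}\Big(\frac{\|V_k\|}{t_k}\Big)^2.\tag{8}$$

*Proof.* By (7) and $F_k\le\bar F_k$, every trial $\alpha$ with $\alpha t_k\le1/(2\kappa)$ passes (5), so backtracking terminates. Either $\alpha_k=1$, in which case $\alpha_kt_k\ge1/L\ge1/(2\kappa)$, or the trial $\alpha_k/\gamma$ failed. In both cases $\alpha_kt_k\ge\gamma/(2\kappa)$, which gives (8). ∎

Now let $t_k\in[1/L,t_{\max}]$ and put $\beta=1+2\kappa t_{\max}/\delta$. Dropping the negative term in (7) and using $\alpha_kt_k\le t_{\max}$, we get

$$F_{k+1}\le F_k+\kappa\alpha_k^2\|V_k\|^2\le F_k+(\beta-1)d_k.\tag{9}$$

Define the nested maxima and the merit function by

$$m_{k,j}=\max\{F_k,\dots,F_{k-j+1}\}\quad(1\le j\le M),\qquad\Phi_k=\sum_{j=1}^M\beta^{\,j-1}m_{k,j}.\tag{10}$$

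Thus $m_{k,1}=F_k$ and $m_{k,M}=\bar F_k$.

**Lemma 3.** *If $t_k\in[1/L,t_{\max}]$, then*

$$\Phi_k-\Phi_{k+1}\ge\bar F_k-F_{k+1}\ge d_k.\tag{11}$$

*Proof.* The second inequality is (6). Adding a constant to $F$ changes none of the three quantities in (11), so for this fixed $k$ we may assume

$$\bar F_k=0.\tag{12}$$

Adding $\beta-1$ times (6) to (9) then gives

$$\beta F_{k+1}\le F_k.\tag{13}$$

For $1\le j<M$ we have $F_k\le m_{k,j}\le0$, and so

$$\beta\,m_{k+1,j+1}=\max\{\beta F_{k+1},\ \beta\,m_{k,j}\}\le m_{k,j}.$$

Multiply by $\beta^{\,j-1}$ and sum over $1\le j<M$. The left side becomes $\Phi_{k+1}-F_{k+1}$. The right side becomes $\Phi_k$, because $m_{k,M}=0$ by (12). This is the first inequality in (11). ∎

**Theorem 1.** *Let Assumption 1 hold, and run Algorithm 1 without its stopping test, with any $t_k\in[1/L,t_{\max}]$. Then $\bar F_k$ is nonincreasing with a finite limit $\bar F^*$, $F(X_k)\to\bar F^*$, $\|V_k\|\to0$, and every accumulation point of $\{X_k\}$ is stationary for (1). Moreover, with $A=1+\beta+\dots+\beta^{M-1}$,*

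$$\sum_{k=0}^\infty\Big(\frac{\|V_k\|}{t_k}\Big)^2\le\frac{4\kappa A\,(F_0-F^*)}{\gamma\delta}.\tag{14}$$

*Proof.* Since $\Phi_0=AF_0$ and $\Phi_k\ge AF^*$, summing (11) yields

$$\sum_{k=0}^\infty d_k\le\sum_{k=0}^\infty(\bar F_k-F_{k+1})\le A(F_0-F^*).$$

With (8), this proves (14). Hence $V_k/t_k\to0$, and $V_k\to0$ because $t_k\le t_{\max}$.

By (6), $F^*\le\bar F_{k+1}\le\max\{F_{k+1},\bar F_k\}=\bar F_k$, so $\bar F_k$ has a finite limit $\bar F^*$. The terms $\bar F_k-F_{k+1}$ of the convergent series tend to zero, so $F_k\to\bar F^*$.

Let $X_k\to X_*$ along a subsequence, and take $w_k\in\partial h(X_k+V_k)$ from (4). Along this subsequence $X_k+V_k\to X_*$, so the $w_k$ are bounded, and a further subsequence converges to some $w_*\in\partial h(X_*)$. Passing to the limit in $P_{X_k}(\nabla f(X_k)+w_k)=-V_k/t_k$ gives $P_{X_*}(\nabla f(X_*)+w_*)=0$. ∎

**Remark 1.** Lemma 3 uses only the scalar inequalities (6) and (9). Since $\Phi_k\to A\bar F^*$, it gives $\sum_kd_k\le A(F_0-\bar F^*)$. These two inequalities alone cannot give a smaller factor than $A$. Indeed, the numbers $F_0=0$, $F_j=-\beta^{M-j}$ for $1\le j\le M$, and $F_j=-1$ for $j>M$, with $d_k=\bar F_k-F_{k+1}$, satisfy both and attain equality.

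### 4.2. Iteration complexity

Estimate (14) already implies an $O(\epsilon^{-2})$ bound, but its constant grows exponentially with $M$. A constant linear in $M$ follows directly from (6) and (8).

For comparison, the bound in [6, Theorem 2] is

$$K_\epsilon=\Big\lceil\frac{M(F_0-F^*)}{\delta C_{\rm safe}\epsilon^2}\Big\rceil+M,\qquad C_{\rm safe}=\frac{\gamma}{2L}\min\Big\{1,\frac1{2c_2t_{\max}}\Big\}.$$

Here $c_2=L/2+(G_R+H_R)M_2$, where $G_R$ and $H_R$ bound $\nabla f$ and $\partial h$ on the ball about the origin of radius $R=\sqrt r+t_{\max}(G+H_0)$. This ball contains $\mathcal M$, so $\kappa\le c_2$.

**Theorem 2.** *Let Assumption 1 hold, and let $t_k\ge1/L$ for all $k$. Then Algorithm 1 returns an $\epsilon$-stationary point $X_K$ with*

$$K\le\frac{4\kappa M(F_0-F^*)}{\gamma\delta\epsilon^2}.\tag{15}$$

*In particular, if $t_k\in[1/L,t_{\max}]$, then $K\le K_\epsilon/(Lt_{\max})\le K_\epsilon$.*

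*Proof.* Put $\eta=\gamma\delta\epsilon^2/(4\kappa M)$, and suppose the method does not stop at any of the indices $0,\dots,K-1$. Then (8) gives $d_k\ge M\eta$ for $0\le k<K$. We claim that $F_k\le F_0-k\eta$ for all $k\le K$. This is clear for $k\le0$. If it holds up to an index $k$ with $0\le k<K$, then (6) gives

$$F_{k+1}\le\bar F_k-M\eta\le F_0-(k-M+1)\eta-M\eta=F_0-(k+1)\eta.$$

Thus $K\eta\le F_0-F^*$, so the method stops at an index satisfying (15). The last assertion follows from $C_{\rm safe}\le\gamma/(4\kappa Lt_{\max})$ and $Lt_{\max}\ge1$. ∎

**Remark 2 (Other retractions).** The retraction enters only through (7). For any smooth retraction defined on the whole tangent bundle, and $t\le t_{\max}$, inequality (7) holds with $c_2$ in place of $\kappa$. Here $M_2$ is a constant for the second bound in (2) on the compact set $\|\xi\|\le t_{\max}(G+H_0)$, which exists by Taylor's theorem.

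To see this, we argue as in [6]. For $z_0\in\partial h(X)$, monotonicity of $\partial h$ and (4) give $\|V\|^2/t\le-\langle\nabla f(X)+z_0,V\rangle$, so $\|V\|\le t_{\max}(G+H_0)$. Both $X+\alpha V$ and $Y=\mathrm{Retr}_X(\alpha V)$ then lie in the ball of radius $R$, where $F$ is $(G_R+H_R)$-Lipschitz. Therefore

$$F(Y)\le F(X+\alpha V)+(G_R+H_R)M_2\alpha^2\|V\|^2\le F(X)+\alpha\langle\nabla f(X)+w,V\rangle+c_2\alpha^2\|V\|^2,$$

and (4) gives the claim. For $t_k\in[1/L,t_{\max}]$, both theorems thus hold for such a retraction with $\kappa$ replaced by $c_2$, including the bound $K\le K_\epsilon/(Lt_{\max})$.

## 5. Conclusion

With exact solves and safeguarded parameters, BB-ManPG is a monotone descent method for the merit function (10). The convergence theorem of Tang and Chen follows by telescoping, and their complexity bound follows from the acceptance test with a smaller constant. As in [6], the results do not cover inexact subproblem solves and do not assert convergence of the whole sequence $\{X_k\}$. The upper safeguard $t_{\max}$ is used in Theorem 1, but for the polar retraction it plays no role in the complexity bound (15).
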